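# How Strong Must the Field Be? A Sharp Threshold for Sampling Binary Quadratic Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic localization turns a binary quadratic distribution into posteriors with growing external fields. Wang, Cui, Zhao and Yu proved Poincaré inequalities for these posteriors once the field is twice the largest absolute row sum of the couplings. We determine exactly how strong the field has to be.

For each site, draw the disc centred at its field with radius equal to its row sum. Suppose the row sums are bounded and all discs lie below the catenary $y=\cosh z$. Then Glauber dynamics mixes in polynomial time, and in $O(N\log N)$ steps if there is uniform slack. The couplings may have mixed signs and unequal sizes, and the degrees are arbitrary. Allowing any disc that crosses the catenary makes sampling NP-hard.

In particular, the optimal replacement for the factor $2$ is $c_*=1.19967\ldots$, the positive root of $c\tanh c=1$. Above $c_*$, the Poincaré constant is bounded independently of dimension and temperature.

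## 1 Introduction

This paper concerns sampling from a binary quadratic distribution (BQD)

$$\mu(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{-1,1\}^N. \tag{1}$$

The matrix $J$ is symmetric, has zero diagonal, and includes the inverse temperature. Write $R_i=\sum_j|J_{ij}|$. The problem is NP-hard in general, but becomes easy when the fields dominate the couplings.

Wang et al. (2025) use this fact to analyse stochastic localization (SL), which leaves $J$ unchanged and drives every $|h_i|$ to infinity. They apply Dobrushin's criterion to several discrete samplers under the condition $|h_i|\ge2\max_jR_j$. Sharp thresholds are known when every edge carries the same antiferromagnetic coupling (Section 5), but those results do not cover a general BQD. This leaves a basic question:

*How strong must the field be, relative to the row sums, for every BQD to be easy to sample?*

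We show that the answer is the site-by-site condition $|h_i|\ge H_*(R_i)$, where $H_*(R)=0$ for $R\le1$ and

$$H_*(R)=\sqrt{R(R-1)}+\operatorname{arccosh}\sqrt R\qquad(R>1). \tag{2}$$

For bounded row sums, this condition gives polynomial mixing, even when it holds with equality. Unless NP = RP, the function $H_*$ cannot be lowered at any single value of $R$.

For conditions of the form $|h_i|\ge cR_i$, the threshold is $c_*$. When $1<c<c_*$, the most likely configuration is simply $\operatorname{sign}(h)$, yet sampling is NP-hard.

## 2 Preliminaries

### 2.1 Notations

Let $X\sim\mu$, and let $x^i$ be $x$ with spin $i$ flipped. Put $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. For a set $S$ of sites, $\mathbb E_S$, $\operatorname{Var}_S$ and $\operatorname{Ent}_S$ are conditional on the spins outside $S$. Define

$$\Delta_vf=\tfrac12\big(\mathbb E[f\mid X_v=1]-\mathbb E[f\mid X_v=-1]\big),$$

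so that $\operatorname{Cov}(f,X_v)=\operatorname{Var}(X_v)\,\Delta_vf$. To *pin* a site is to condition on its spin.

### 2.2 Discrete MCMC Samplers

Let $\ell_i(x)=h_i+(Jx)_i$ and $\lambda=e^{-x_i\ell_i(x)}$. When site $i$ is selected, the three single-site samplers of Wang et al. flip it with the following probabilities $q_i(x)$:

| Glauber | Metropolis | Gradient-informed MH |
|---|---|---|
| $\lambda^2/(1+\lambda^2)$ | $\min(1,\lambda^2)$ | $\min(1,\lambda)\,\lambda/(1+\lambda)$ |

Each has Dirichlet form $\mathcal E(f)=\frac12\sum_{x,i}\mu(x)q_i(x)(f(x^i)-f(x))^2$ and spectral gap $\inf_f\mathcal E(f)/\operatorname{Var}f$. For Glauber dynamics, $\mathcal E(f)=\sum_i\mathbb E\operatorname{Var}_{\{i\}}f$. One *step* selects one uniformly random site.

The discrete unadjusted Langevin algorithm, DULA (Zhang et al., 2022), updates all sites independently. In the form used by Wang et al., its kernel is $P(x,x')\propto\prod_ie^{x_i'\ell_i(x)/2}$. Its stationary law is in general not $\mu$. It is the marginal $\pi$ of the doubled model

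$$\tilde\mu(x,x')\propto\exp\tfrac12\big(\langle x,Jx'\rangle+\langle h,x\rangle+\langle h,x'\rangle\big). \tag{3}$$

### 2.3 SL Posteriors

Take a target (1) with field $b$, draw $X$ from it, and observe $\alpha(t)X+\sigma B_t$. The posterior has the same couplings and the field $h=b+\tau X+\sqrt\tau\,G$. Here $G$ is standard Gaussian and $\tau=\alpha(t)^2/(\sigma^2t)$.

## 3 The Critical Field via a Catenary

Associate with site $i$ the disc

$$\mathbb D_i=\{(z,y):(z-h_i)^2+y^2\le R_i^2\},$$

and set $\Gamma_i=\min_{(z,y)\in\mathbb D_i}\cosh z$. Let $d(h)$ be the distance from $(h,0)$ to the curve $y=\cosh z$. Minimizing the convex function $(z-h)^2+\cosh^2z$ gives

$$d(h)=\cosh^2\theta,\qquad\text{where }\theta+\sinh\theta\cosh\theta=|h|. \tag{4}$$

Hence the three statements $|h_i|\ge H_*(R_i)$, $R_i\le d(h_i)$, and "$\mathbb D_i$ lies weakly below the catenary" are equivalent.

**Physical Intuition.** A neighbour $j$ with magnetization $m_j$ shifts the field at $i$ by $J_{ij}m_j$. It also transmits a fluctuation of size $|J_{ij}|\sqrt{1-m_j^2}$. These two numbers form a vector of length $|J_{ij}|$, so one coupling cannot do both jobs at full strength. The effective field and the total incoming fluctuation therefore form a point of $\mathbb D_i$. A spin in effective field $z$ has standard deviation $1/\cosh z$, so fluctuations shrink when this point lies below the catenary. The next theorem makes this argument exact on every graph.

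**Theorem 3.1.** *Suppose $0\le\chi<1$ and $y\le\chi\cosh z$ on every disc $\mathbb D_i$. Suppose $|f(x)-f(x^k)|\le2w_k$ for all $x$ and $k$, where $w_k\le(1-\chi)\Gamma_k$. Then for every site $v$,*

$$|\operatorname{Cov}(f,X_v)|\le\sqrt{\operatorname{Var}X_v},\qquad|\Delta_vf|\le w_v+R_v.$$

## 4 Theoretical Analysis

The critical field at row sum $R$ is:

- $H_*(R)$ for Glauber dynamics, Metropolis chains and single-site gradient-informed MH;
- $2H_*(R/2)$ for DULA.

Both curves give the same critical ratio $c_*$. Section 4.1 states the assumption, Sections 4.2 and 4.3 give the upper bounds, and Section 4.4 shows that the thresholds are sharp. All proofs are in Appendix B.

### 4.1 Setup and Key Assumption

**Condition 4.1.** $\kappa:=\max_iR_i/d(h_i)\le1$.

By a Gaussian union bound, the SL posterior satisfies this condition with probability at least $1-\eta$ once

$$\tau-\sqrt{2\tau\log(2N/\eta)}\ge\max_i\big(|b_i|+H_*(R_i)\big).$$

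### 4.2 Poincaré Inequalities for Single-Site Samplers

**Theorem 4.2 (Bounded row sums).** *Assume Condition 4.1 and $\max_iR_i\le R$. There is $C=C(R)$ such that, for every partition $\mathcal P$ of the sites and every $f>0$,*

$$\operatorname{Ent}f\le K\sum_{S\in\mathcal P}\mathbb E\operatorname{Ent}_Sf,\qquad K=\Big(\frac3{1-\kappa+1/N}\Big)^{C}.$$

*Glauber dynamics has gap at least $1/K$. From any start, it is within total variation distance $\eta\le1/2$ of $\mu$ after $O_R(KN\log(N/\eta))$ steps.*

The next theorem needs no bound on the row sums.

**Theorem 4.3 (All temperatures).** *Suppose $|h_i|\ge cR_i$ for all $i$, where $c\ge c_*$. For every partition $\mathcal P$ into blocks with no internal couplings, and every $f$,*

$$\operatorname{Var}f\le K'\sum_{S\in\mathcal P}\mathbb E\operatorname{Var}_Sf,\qquad K'=\frac{C_0}{\min\{1,\,c-c_*+1/N\}^{11}},$$

*where $C_0$ is an absolute constant. In particular, Glauber dynamics has gap at least $1/K'$.*

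**Corollary 4.4.** *Both gap bounds hold for Metropolis chains and gradient-informed MH, with the loss of a factor $2$.*

### 4.3 Poincaré Inequality for DULA

The gap estimate stated for DULA by Wang et al. is nontrivial only for fields of order $\log N$ or more. For convergence to $\pi$, a field independent of $N$ suffices.

**Theorem 4.5.** *Let $\tilde\kappa=\max_iR_i/(2d(h_i/2))$.*

*(a) If $\tilde\kappa\le1$ and $\max_iR_i\le R$, then DULA is within distance $\eta\le1/2$ of $\pi$ after $O_R(K\log(N/\eta))$ steps from any start. Here $K$ is computed from $\tilde\kappa$ and $2N$.*

*(b) Under the hypothesis of Theorem 4.3, DULA has absolute spectral gap at least $1/(2K')$. Here $K'$ is computed from $2N$.*

### 4.4 Sharpness

**Theorem 4.6.** *Fix $H\ge0$ and $R>0$. Let $\mu_n$ be the model on the complete bipartite graph $K_{n,n}$ with couplings $-R/n$ and fields $H$.*

*(a) Suppose $R>d(H)$. Unless NP = RP, no algorithm samples to error $\eta$, in time polynomial in $N$ and $1/\eta$, every BQD with $R_i=R$ and $|h_i|\ge H$ at all sites.*

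*(b) If $R>d(H)$, all three single-site samplers have gap $e^{-\Omega(n)}$ on $\mu_n$.*

*(c) If $R>2d(H/2)$, DULA has mixing time $e^{\Omega(n)}$ on $\mu_n$.*

At $R=\cosh^2c_*$, the identity $c_*=\coth c_*$ gives $H_*(R)=c_*R$. So for any $0\le c<c_*$, parts (a) and (b) apply with this $R$ and $H=cR$. Part (c) applies after doubling both.

## 5 Related Work

**Dobrushin's criterion.** Wang et al. use the criterion of Dobrushin (1970). The row sums of the Dobrushin matrix are at most $R_i/\Gamma_i^2$ (Appendix A.3). For $R>1$, this bound requires a field above $R+\operatorname{arccosh}\sqrt R$, which corresponds to the ratio $1.4477\ldots$. Formula (2) replaces the term $R$ by $\sqrt{R(R-1)}$.

**Tree thresholds.** For antiferromagnetic two-spin systems with a common edge interaction, the computational threshold is the tree uniqueness threshold (Weitz, 2006; Li et al., 2013; Sinclair et al., 2014; Sly & Sun, 2014). Optimal mixing is known in the uniqueness region (Chen et al., 2022), and polynomial mixing at its boundary (Chen et al., 2025; 2026). These results use the degree and are finer for the models they cover. The curve $H_*$ is their large-degree limit. Our contribution is to show that this limit governs arbitrary signs, weights and degrees, one site at a time.

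The interpolation behind Theorem 3.1 is a continuous form of Weitz's telescoping identity. It is close in spirit to the recursion of Michelen and Perkins (2023) for repulsive gases. The weight $\sqrt{\operatorname{Var}X_v}$ is the weak-coupling limit of the potential of Li et al.

**Localization.** Lemma A.1, and the use of tilted variances to control entropy, come from the framework of Chen and Eldan (2022). Revealing single spins is the field dynamics of Chen et al. (2021). Revealing edge events follows Chen et al. (2026), and the treatment of the critical case follows Chen et al. (2025). The doubling (3) is classical for parallel dynamics (Peretto, 1984).

**Other strong-field results.** Bandeira et al. (2026) and Paliy and Sohn (2026) prove rapid mixing in sufficiently large fields when small principal submatrices of $J$ have small norm. Their results reach the Sherrington–Kirkpatrick model, where row sums diverge, but they do not locate a sharp threshold.

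## 6 Conclusion and Discussion

Among conditions that compare each field with its row sum, the catenary condition is the weakest that guarantees efficient sampling, assuming NP ≠ RP. This is a worst-case statement. Typical SL posteriors may become easy before they satisfy the condition.

The constants and exponents here are not optimized. It remains open whether the dependence on $R$ in Theorem 4.2 can be removed, and what the threshold is when the degree is also bounded.

## A Background

### A.1 Two Facts about Discs

Substituting $x_v=s\in[-1,1]$ in (1) gives a BQD on the other sites, with fields $h_j+sJ_{vj}$ and row sums $R_j-|J_{vj}|$. Its discs are contained in the original ones. In particular, **pinning only shrinks the discs**.

Next, let $0\le\chi\le1$. A point of the disc with centre $(h,0)$ and radius $\chi\,d(h)$ satisfies $(z-h)^2+y^2\le\chi^2((z-h)^2+\cosh^2z)$. Therefore

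$$y\le\chi\cosh z\quad\text{on that disc.} \tag{5}$$

### A.2 Localization by Events

Fix finitely many events $A$ with rates $r_A>0$. Draw $X\sim\mu$. For each $A$ containing $X$, run an independent Poisson clock of rate $r_A$. The law of $X$ given the rings up to time $t$ is

$$\mu_t\propto\mu\,\exp\Big(-t\sum_Ar_A\mathbf 1_A\Big)\prod_{A\text{ has rung}}\mathbf 1_A.$$

Write $p_A=\mu_t(A)$ and $\psi(q,p)=q\log(q/p)-q+p$. Events with $p_A=0$ are omitted from all sums.

**Lemma A.1.** *Let $K_t$ be deterministic and integrable on $[0,T]$.*

*(i) Suppose that for every realization of $\mu_t$ and every law $\rho\ll\mu_t$,*
$$\sum_Ar_A\psi(\rho(A),p_A)\le K_t\,\mathrm{KL}(\rho\|\mu_t).$$
*Then $\operatorname{Ent}_\mu f\le e^{\int_0^TK_t\,dt}\,\mathbb E\operatorname{Ent}_{\mu_T}f$ for all $f>0$.*

*(ii) Suppose that for every realization of $\mu_t$ and every vector $a$,*
$$\operatorname{Var}_{\mu_t}\Big(\sum_Ar_Aa_A\mathbf 1_A\Big)\le K_t\sum_Ar_Aa_A^2p_A.$$
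*Then the same conclusion holds for variance.*

*Proof.* The martingale $M_t=\mu_t(f)$ jumps to $M_t^A=\mu_t(f\mid A)$ at rate $r_Ap_A$. For smooth $\Phi$,

$$\frac d{dt}\mathbb E\Phi(M_t)=\mathbb E\sum_Ar_Ap_A\big[\Phi(M_t^A)-\Phi(M_t)-\Phi'(M_t)(M_t^A-M_t)\big].$$

For $\Phi(m)=m\log m$, put $\rho=f\mu_t/M_t$. The sum equals $M_t\sum_Ar_A\psi(\rho(A),p_A)$, which is at most $K_t\operatorname{Ent}_{\mu_t}f$.

For $\Phi(m)=m^2$, the sum equals $\sum_Ar_A\operatorname{Cov}_{\mu_t}(f,\mathbf 1_A)^2/p_A$. Cauchy–Schwarz with $a_A=\operatorname{Cov}_{\mu_t}(f,\mathbf 1_A)/p_A$ bounds this by $K_t\operatorname{Var}_{\mu_t}f$.

In both cases $Q(t)=\mu(\Phi(f))-\mathbb E\Phi(M_t)$ satisfies $Q'\ge-K_tQ$. Integrate. ∎

By Jensen's inequality, extra conditioning decreases average entropy and variance. Hence

$$\mathbb E\big[\mu_T(\operatorname{Ent}^{\mu_T}_Sf)\big]\le\mu(\operatorname{Ent}^\mu_Sf), \tag{6}$$

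and likewise for variance.

### A.3 Dobrushin's Bound for Blocks

**Lemma A.2.** *Suppose $R_i/\Gamma_i^2\le1/2$ for all $i$, and the blocks of $\mathcal P$ have no internal couplings. Then $\operatorname{Var}f\le2\sum_{S\in\mathcal P}\mathbb E\operatorname{Var}_Sf$.*

*Proof.* Flipping $x_k$ changes the conditional probability $(1+\tanh\ell_i)/2$ by at most $|J_{ik}|/\Gamma_i^2$. Let $o_k(f)=\max_x|f(x)-f(x^k)|$. For $k\in S$ we have $o_k(\mathbb E_Sf)=0$. For $k\notin S$, coupling the conditionally independent spins of $S$ gives

$$o_k(\mathbb E_Sf)\le o_k(f)+\sum_{i\in S}\frac{|J_{ik}|}{\Gamma_i^2}\,o_i(f).$$

Summing over $k$ and $S$ shows that $\sum_S\mathbb E_S$ multiplies the seminorm $\sum_ko_k$ by at most $|\mathcal P|-\frac12$. This operator is self-adjoint, and its nonconstant eigenfunctions have eigenvalue at most $|\mathcal P|-\frac12$. Finally, $\sum_S\mathbb E\operatorname{Var}_Sf=\langle f,(|\mathcal P|-\sum_S\mathbb E_S)f\rangle_\mu$. ∎

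## B Proofs for Main Theorems

**General Proof Sketch.** The upper bounds have three steps.

- Induction on the number of sites bounds the influence of one spin (Theorem 3.1).
- This bound controls the loss of entropy or variance during a localization.
- The localization ends at a product measure or in Dobrushin's regime.

### B.1 Proof of Theorem 3.1

Induct on $N$, and fix $v$. For $s\in[-1,1]$, let $\mu^s$ be the model obtained by substituting $x_v=s$. Let $Z(s)$ be its partition function and $m_j^s$ its spin means. Then $\mathbb EX_v=\tanh u$, where

$$u=h_v+\frac12\log\frac{Z(1)}{Z(-1)}=h_v+\frac12\int_{-1}^1\sum_jJ_{vj}m_j^s\,ds.$$

Let $f^s$ be the affine interpolation of $f$ in the coordinate $x_v$. Differentiating $\mu^s(f^s)$ gives

$$\Delta_vf=\frac12\int_{-1}^1\Big(\mu^s(\partial_sf^s)+\sum_jJ_{vj}\operatorname{Cov}_{\mu^s}(f^s,X_j)\Big)ds.$$

We have $|\partial_sf^s|\le w_v$. The pair $(\mu^s,f^s)$ satisfies the hypotheses with the same $\chi$ and $w_k$, since the discs shrink and $f^s$ is a convex combination. By induction,

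$$|\Delta_vf|\le w_v+I,\qquad I=\frac12\int_{-1}^1\sum_j|J_{vj}|\sqrt{1-(m_j^s)^2}\,ds.$$

For $N=1$ the sums are empty and no induction is needed. Since $I\le R_v$, the second claim follows.

Each vector $\big(J_{vj}m_j^s,\ |J_{vj}|\sqrt{1-(m_j^s)^2}\big)$ has length $|J_{vj}|$. The triangle inequality therefore gives $(u,I)\in\mathbb D_v$. Thus $I\le\chi\cosh u$ and $w_v\le(1-\chi)\cosh u$, so $|\Delta_vf|\le\cosh u$. Multiplying by $\operatorname{Var}X_v=\cosh^{-2}u$ proves the first claim. ∎

### B.2 Proof of Theorem 4.2

Assume $R\ge1$. For each pair $i<j$ and signs $s,s'$ with $J_{ij}ss'>0$, take the event $A=\{x_i=s,\ x_j=s'\}$ with rate $r_A=2|J_{ij}|$. Then

$$\sum_Ar_A\mathbf 1_A=\sum_{i<j}(|J_{ij}|+J_{ij}x_ix_j),\qquad\sum_{A\text{ involving }i}r_A=4R_i.$$

So $\mu_t$ is the BQD with couplings $(1-t)J$ and field $h$, with some sites pinned. In particular, $\mu_1$ is a product measure.

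Fix $t\in(0,1]$, a realization $\mu_t$, and a law $\rho\ll\mu_t$. Put

$$\delta=1-(1-t)\kappa,\qquad q_A=\rho(A),\qquad\mathrm{KL}=\mathrm{KL}(\rho\|\mu_t).$$

We will twice use the variational inequality $\mathrm{KL}\ge\rho(G)-\log\mu_t(e^G)$.

**Step 1: Small tilts.** Suppose $|a_A|\le\delta/4$ for all $A$. Let $G_a=\sum_Ar_Aa_A\mathbf 1_A$, and let $\mu^a\propto e^{G_a}\mu_t$.

Since $\mathbf 1_A=(1+sx_i)(1+s'x_j)/4$, the tilt changes the field and the row sum at $i$ by at most $\delta R_i/4$ each. The disc of $\mu^a$ at a free site $i$ thus lies in the disc with centre $(h_i,0)$ and radius

$$(1-t+\delta/2)R_i\le\min\{(1-\delta/2)\,d(h_i),\ 2R\}.$$

By (5), Theorem 3.1 applies to $\mu^a$ and all its pinnings, with $\chi=1-\delta/2$ and $w_k=\delta/2$.

For a free site, define

$$\bar p_i(s)=\max_{|z-h_i|\le2R}\frac1{1+e^{-2sz}}.$$

For a pinned site, let $\bar p_i(s)$ indicate its value. Under $\mu^a$, the probability of $X_i=s$ given any other spins lies in $[e^{-8R}\bar p_i(s),\bar p_i(s)]$. With $\bar p_A=\bar p_i(s)\bar p_j(s')$, this gives

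$$e^{-16R}\,\bar p_A\le\mu^a(A)\le\bar p_A. \tag{7}$$

**Step 2: Variance under tilts.** Let $g=\sum_{A'}\pm r_{A'}\mathbf 1_{A'}$, with arbitrary signs. One flip changes $g$ by at most $4R$. Applying Theorem 3.1 to $\delta g/(4R)$ gives $|\Delta_vg|\le10R^2/\delta$.

Conditioning on $A$ pins at most two sites, so it changes the mean of $g$ by at most $40R^2/\delta$. Choosing the signs to match the covariances gives

$$\sum_{A'}r_{A'}\,|\operatorname{Cov}_{\mu^a}(\mathbf 1_A,\mathbf 1_{A'})|\le\frac{40R^2}\delta\,\bar p_A.$$

The same holds at every tilt $\vartheta a$ with $0\le\vartheta\le1$. The inequality $2|a_Aa_{A'}|\le a_A^2+a_{A'}^2$ then bounds the variance of $G_a$ along this path. Taylor's theorem in $\vartheta$ yields

$$\log\mu_t(e^{G_a})\le\sum_Ar_Aa_Ap_A+\frac{20R^2}\delta\sum_Ar_Aa_A^2\bar p_A. \tag{8}$$

**Step 3: Events with $q_A\le4\bar p_A$.** On these events take $a_A=\delta(q_A-p_A)/(40R^2\bar p_A)$, and set $a_A=0$ elsewhere. Then $|a_A|\le\delta/10$. The variational inequality, (7), (8), and $\psi(q,p)\le(q-p)^2/p$ give

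$$\mathrm{KL}\ge\frac\delta{80R^2}\sum_{q_A\le4\bar p_A}r_A\frac{(q_A-p_A)^2}{\bar p_A}\ge\frac{\delta\,e^{-16R}}{80R^2}\sum_{q_A\le4\bar p_A}r_A\psi(q_A,p_A).$$

**Step 4: Events with $q_A>4\bar p_A$.** Generate $\mu_t$ one spin at a time from independent uniform variables $U_i$. The event $X_i=s$ forces $U_i$ into a fixed interval of length $\bar p_i(s)$. So $A$ is contained in an event of probability $\bar p_A$ that depends only on $U_i$ and $U_j$.

Finner's inequality (1992) states that $\mathbb E\prod_AF_A^{\omega_A}\le\prod_A(\mathbb EF_A)^{\omega_A}$ for nonnegative functions of independent variables. It requires that the weights $\omega_A\ge0$ of the functions involving any one variable sum to at most one. Take $\omega_A=r_A/(4R)$. For $a_A\ge0$ we obtain

$$\log\mu_t\Big(e^{\sum_A\omega_Aa_A\mathbf 1_A}\Big)\le\sum_A\omega_A\bar p_A(e^{a_A}-1).$$

Choose $a_A=\log(q_A/\bar p_A)$ when $q_A>4\bar p_A$, and zero otherwise. For these events, $a_A>\log4$ implies $\psi(q_A,\bar p_A)\ge q_Aa_A/4$. Also, (7) implies $\psi(q_A,p_A)\le(1+16R)q_Aa_A$. The variational inequality now gives

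$$\mathrm{KL}\ge\sum_{q_A>4\bar p_A}\omega_A\psi(q_A,\bar p_A)\ge\frac1{16R(1+16R)}\sum_{q_A>4\bar p_A}r_A\psi(q_A,p_A).$$

**Step 5: Integration.** Steps 3 and 4 verify Lemma A.1(i) with $K_t=O_R(1/\delta)$. Data processing gives $\psi(q_A,p_A)\le\mathrm{KL}$ for each $A$, so $K_t=2RN$ is also valid. Since $\delta\ge\max(1-\kappa,t)$, we may take

$$K_t=\frac{C(R)}{1-\kappa+1/N+t}.$$

Then $\exp\int_0^1K_t\,dt\le K$. Entropy tensorizes with constant one for the product measure $\mu_1$. Together with (6), this proves the entropy inequality. Applying it to $1+\varepsilon f$ and letting $\varepsilon\to0$ gives the gap.

**Step 6: Mixing.** By convexity and the entropy inequality, each Glauber step contracts relative entropy by a factor $1-1/(KN)$.

With probability at least $1-\eta/2$, the first $\lceil N\log(2N/\eta)\rceil$ steps select every site. Condition on any such sequence of sites. The resulting law $\rho$ satisfies $\rho(X_i=s)\le\bar p_i(s)$, where now all sites are free. Since $\mu(x)\ge\prod_ie^{-8R}\bar p_i(x_i)$,

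$$\mathrm{KL}(\rho\|\mu)\le8RN+\sum_{i,s}\bar p_i(s)\log\frac1{\bar p_i(s)}\le(8R+1)N. \tag{9}$$

Entropy contraction and Pinsker's inequality finish the proof. ∎

### B.3 Proof of Theorem 4.3

After changing the signs of some spins, assume $h_i\ge cR_i$. Take the events $A_i=\{x_i=-1\}$, each with rate $2$. Then $\mu_t$ has fields $h_i+t$, with some sites pinned. Put

$$\varepsilon=c-c_*,\qquad b=\sqrt{c^2-1},\qquad b_*=\max_{x\ge0}\frac x{\cosh x}.$$

The maximum is attained at $x=c_*$, so $b_*=\sqrt{c_*^2-1}=0.6627\ldots$. Note that $b-b_*\ge\varepsilon$.

The original discs lie in the sector $|y|\le z/b$. The discs of $\mu_t$ therefore lie in $|y|\le(z-t)/b$. For $x\ge0$,

$$\cosh(x+t)\ge\cosh x+t\sinh x\ge x(1/b_*+t).$$

Since $b/b_*+bt\ge1+b_*(\varepsilon+t)$, Theorem 3.1 applies for $t>0$ with

$$\chi=\frac1{1+b_*(\varepsilon+t)},\qquad w_k=(1-\chi)\cosh\big((c_*-1)R_k\big).$$

Here $R_k$ denotes the original row sum. Taking $f=\sum_k\pm w_kx_k$ over the free sites gives

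$$\sum_k|\operatorname{Cov}_{\mu_t}(X_v,X_k)|\,\frac{w_k}{w_v}\le\Big(1+\frac{R_v}{w_v}\Big)\operatorname{Var}_{\mu_t}X_v.$$

Moreover,

$$1+\frac{R_v}{w_v}\le1+\frac{b_*}{(c_*-1)(1-\chi)}\le5+\frac{5.5}{\varepsilon+t}.$$

Use $2|a_va_k|\le a_v^2w_k/w_v+a_k^2w_v/w_k$ and $\operatorname{Var}_{\mu_t}\mathbf 1_{A_v}\le p_{A_v}$. This verifies Lemma A.1(ii) with $K_t=10+11/(\varepsilon+t)$. By Cauchy–Schwarz, $K_t=2N$ is also valid, and we use it for $t\le1/N$. Thus

$$\int_0^2K_t\,dt\le22+11\log\frac3{\min\{1,\varepsilon+1/N\}}.$$

At time $2$, the quantity in Lemma A.2 is at most

$$\frac{R_i}{\cosh^2((c_*-1)R_i+2)}\le4e^{-4}R_ie^{-0.39R_i}<\frac12.$$

Apply that lemma to $\mu_2$, and then use Lemma A.1(ii) and (6). ∎

### B.4 Proofs of Corollary 4.4 and Theorem 4.5

Separating the cases $\lambda\le1$ and $\lambda\ge1$ shows that each flip probability in Section 2.2 is at least half of Glauber's. Comparing Dirichlet forms proves the corollary.

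The model (3) is a BQD on $2N$ sites, with fields $h_i/2$ and row sums $R_i/2$. Its two layers have no internal couplings, and the conditional law of either layer given the other is $P$. Apply Theorems 4.2 and 4.3 to this partition and to a function of the first layer. In the respective cases, we get

$$\operatorname{Ent}_\pi(Pf)\le(1-1/K)\operatorname{Ent}_\pi f,\qquad\operatorname{Var}_\pi(Pf)\le(1-1/K')\operatorname{Var}_\pi f.$$

The kernel $P$ is reversible, so the second inequality proves (b). For (a), one step updates every site, so the argument for (9) bounds the relative entropy after that step by $O_R(N)$. The first inequality then gives the mixing time. ∎

### B.5 Proof of Theorem 4.6

Suppose $R>d(H)=\cosh^2\theta$, with $\theta$ as in (4). Let $u$ solve $u+R\tanh u=H$. Since $\theta+R\tanh\theta\ge H$, we have $0\le u\le\theta$. Hence

$$R>\cosh^2u. \tag{10}$$

**(a)** Consider $\Delta$-regular graphs with couplings $-R/\Delta$ and field $H$. The recursion on the $\Delta$-regular tree is

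$$z\mapsto H-(\Delta-1)\operatorname{artanh}\big(\tanh(R/\Delta)\tanh z\big).$$

As $\Delta\to\infty$, this map and its derivative converge uniformly to those of $H-R\tanh z$. By (10), for a large fixed $\Delta$, the derivative at the fixed point is less than $-1$. This places the model strictly inside the tree non-uniqueness region (Sinclair et al., 2014).

Theorem 2 of Sly and Sun (2014) states that in this region, unless NP = RP, the partition function on $\Delta$-regular graphs has no fully polynomial randomized approximation scheme.

A sampler as in (a) would give such a scheme. Raise the uniform field in increments of $1/N$. Each ratio of consecutive partition functions is the mean of a variable in $[1/e,e]$, so it can be estimated from samples. Once the field exceeds $R+\log(N/\eta)$, the all-plus term approximates the partition function to relative error $O(\eta)$.

**(b)** Let $m_1$ and $m_2$ be the magnetizations of the two sides. By Stirling's formula, their joint weight is $\exp(n\Phi+O(\log n))$, where

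$$\Phi(m_1,m_2)=\mathsf s(m_1)+\mathsf s(m_2)+H(m_1+m_2)-Rm_1m_2$$

and $\mathsf s(m)$ is the entropy of a spin with mean $m$.

On the diagonal, $\Phi$ is strictly concave with its maximum at $m_0=\tanh u$. The function $a\mapsto\Phi(m_0+a,m_0-a)$ is even. Its second derivative at zero is $2(R-\cosh^2u)$, which is positive by (10). Therefore $\mu_n(m_1=m_2)\le e^{-\Omega(n)}$.

The function $\operatorname{sign}(m_1-m_2)$ has variance $1-o(1)$ by symmetry. It changes only under flips into or out of the diagonal. Its Dirichlet form is thus at most $2n\,\mu_n(m_1=m_2)$.

**(c)** Let $\phi(m)=\tanh((H-Rm)/2)$, with fixed point $m_0$. Applying (10) to $(R/2,H/2)$ gives $\phi'(m_0)<-1$. For a small fixed $a>0$,

$$\phi(m_0-a)>m_0+a,\qquad\phi(m_0+a)<m_0-a.$$

After one DULA step, the two magnetizations are averages of independent spins with means $\phi(m_2)$ and $\phi(m_1)$. Since $\phi$ is decreasing, Hoeffding's inequality shows that the chain leaves the set

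$$\{m_1\ge m_0+a,\ m_2\le m_0-a\}$$

with probability $e^{-\Omega(n)}$ per step. The same holds for its mirror image, which is disjoint from it. Chains started in these two sets remain almost mutually singular for $e^{\Omega(n)}$ steps. ∎
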